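# Short Convergence Proofs for the Unifying Primal-Dual Proximal Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Lu introduced two primal-dual proximal methods for distributed nonconvex optimization, UPP-MC and UPP-SC. Their main results are an $\mathcal O(1/T)$ stationarity rate for both methods, a linear rate for UPP-MC under the Polyak-Łojasiewicz (P-Ł) condition, and an optimal communication bound for accelerated UPP-SC. We give short, self-contained proofs of all these results, under parameter conditions that contain the original ones. For UPP-MC, one weighted $\ell_1$ norm on $\mathbb R^2$ contracts every disagreement mode at every iteration, so a triangle inequality replaces the expansion of a quadratic Lyapunov function. For UPP-SC, we track the objective at the average iterate and need no augmented Lagrangian or auxiliary potential. The accelerated method cannot satisfy its original parameter conditions, so we also prove its communication bound with feasible parameters.

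## I. Introduction

The subject of this article is the problem

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is known only to node $i$ of a connected network. Ou and Lu [1] address (1) with the Unifying Primal-dual Proximal (UPP) framework and its two realizations, UPP-MC and UPP-SC. The matrices in both may change at every iteration.

Three existing analyses are close to ours. The first, due to Yi et al. [2], adds a quadratic form in the primal and dual errors to the objective at the average iterate. It is extended to time-varying mixing in [3] and [1]. In [1], the three terms of the form are expanded separately, and the resulting cross terms are absorbed by a long sequence of Young inequalities.

The second analysis, due to Alghunaim and Yuan [4], passes to the eigenvectors of the mixing matrix and applies a similarity transformation to the resulting recursion. That transformation is built from the matrices of the algorithm, which are fixed in [4].

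The third is the analysis of Prox-PDA [5], adapted in [1] and [6]. It corrects the augmented Lagrangian until it decreases, and then needs separate arguments to bound the corrected potential from below and at the initial point.

This article makes the following contributions.

1. We prove the sublinear and linear rates of UPP-MC [1, Theorems 1 and 2] from two scalar inequalities (Lemma 1). The norm in these inequalities depends on neither the mode nor the iteration, so time variation requires no extra work.
2. We prove the rate of UPP-SC [1, Theorems 3 and 4], with a smaller constant, from one identity and the descent inequality. This replaces the four lemmas used in [1].
3. We prove the communication bound [1, Theorem 5] with explicit feasible parameters.

Several ingredients are borrowed. Descent at the average and the gradient-shifted dual variable appear in [2], and the reduction to modes appears in [4]. Our variable $w$ is obtained by completing the square in the Lyapunov function of [1]. Weighted $\ell_1$ norms are a classical tool for diagonally dominant iterations. Differencing the optimality condition and pairing it with the step come from [5]. Closing a loop of summed estimates follows the small-gain idea of [7], and the Chebyshev estimate is that of [8]. What we add is the common norm for UPP-MC and the removal of the potential for UPP-SC. No result of [1] is used.

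Sections II and III describe the problem and the algorithms. Section IV compares our parameter conditions with those of [1], Section V states the convergence results, and Section VI concludes. The proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^{\mathsf T}Ax$, and $\preceq$ for the semidefinite order. The orthogonal projection of $\mathbb R^{Nd}$ onto $\mathcal S=\{x:x_1=\dots=x_N\}$ is $J$, and $K=I-J$. For $A\succeq0$ with null space $\mathcal S$, the largest and smallest positive eigenvalues are $\lambda_1^A$ and $\lambda_{N-1}^A$.

## II. Problem Formulation

Let $N\ge2$. Node $i$ holds a vector $x_i\in\mathbb R^d$, and we set $\tilde f(x)=\sum_i f_i(x_i)$. The network is represented by a symmetric matrix $H=P\otimes I_d\succeq0$ with null space $\mathcal S$. One multiplication by $H$ costs one communication round. Put $\gamma=\lambda_1^H/\lambda_{N-1}^H$.

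We need the following two assumptions of [1], where $M$ is written $\bar M$.

**Assumption 1.** The gradient $\nabla\tilde f$ is $M$-Lipschitz, with $M>0$.

**Assumption 2.** The value $f^*=\inf f$ is finite.

For iterates $x^k\in\mathbb R^{Nd}$ with averages $\bar x^k=\frac1N\sum_i x_i^k$, write

$$g^k=\nabla\tilde f(x^k),\quad h^k=\nabla\tilde f(Jx^k),\quad \Delta^k=x^{k+1}-x^k,\quad F^k=f(\bar x^k)-f^*\ge0 .$$

Since $f(\bar x^k)=\tilde f(Jx^k)$, Assumption 1 gives

$$F^{k+1}-F^k\le\langle h^k,J\Delta^k\rangle+\tfrac M2\|J\Delta^k\|^2,\qquad \|g^k-h^k\|\le M\|Kx^k\|.\tag{2}$$

## III. Algorithm Description

Given $\rho,\theta>0$ and $q^0\in\mathcal S^\perp$, UPP iterates

$$x^{k+1}=x^k-G^k(g^k+\theta q^k+\rho D^kx^k),\qquad q^{k+1}=q^k+\rho\tilde D^kx^{k+1}.\tag{3}$$

Here $G^k\succ0$, and $D^k,\tilde D^k\succeq0$ are polynomials in $H$ with null space $\mathcal S$. In particular, $Jq^k=0$ for all $k$.

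### A. UPP-MC

In UPP-MC, $G^k$ is $\zeta_kI$ minus a positive semidefinite polynomial in $H$ without constant term. If $\sigma_k>0$ is its smallest eigenvalue, then

$$\sigma_kI\preceq G^k\preceq\zeta_kI,\qquad J\Delta^k=-\zeta_kJg^k.\tag{4}$$

**Assumption 3.** There are constants $\alpha,\sigma>0$ and $\omega\ge7\alpha$ such that, for all $k$:

- (i) $\frac{14}{15}\alpha D^kG^k\preceq\theta\tilde D^k\preceq\alpha D^kG^k$;
- (ii) $\rho D^k\succeq(\alpha+\omega)K$ and $\rho D^kG^k\preceq\frac14I$;
- (iii) $\sigma_k\ge\sigma$, $\;M\zeta_k\le\frac12$, and $7M^2\zeta_k\le\alpha\omega\sigma_k$.

For example, this holds with $\alpha=M$ and $\omega=7M$ when $D^k=H/\lambda_1^H$, $\rho=8M\gamma$, $G^k=I/(4\rho)$ and $\theta\tilde D^k=MD^kG^k$.

### B. UPP-SC

In UPP-SC, $\theta=1$ and $D^k=\tilde D^k=L$ is fixed. We start from $x^0=q^0=0$. This is the initialization of [1], which labels that point by $k=-1$. With $B^k=(G^k)^{-1}-\rho L$, iteration (3) becomes

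$$g^k+q^{k+1}+B^k\Delta^k=0,\qquad q^{k+1}=q^k+\rho Lx^{k+1}.\tag{5}$$

For distributed implementation, [1] takes $G^k$ block diagonal. Our analysis does not need this restriction. Put $\Lambda=\rho\lambda_{N-1}^L$.

**Assumption 4.** For all $k$, we have $\underline\beta I\preceq B^k\preceq\beta I$ and $\|B^{k+1}-B^k\|\le m$. With $\kappa=\beta/\underline\beta$, these constants satisfy

$$\underline\beta\ge2M,\qquad \Lambda\ge64\kappa(M+m).$$

### C. Communication acceleration

Let $\mathsf T_\tau$ be the Chebyshev polynomial of degree $\tau=\lceil\sqrt\gamma\rceil$, and set

$$P_\tau(\lambda)=1-\mathsf T_\tau\!\left(\frac{\lambda_1^H+\lambda_{N-1}^H-2\lambda}{\lambda_1^H-\lambda_{N-1}^H}\right)\Big/\,\mathsf T_\tau\!\left(\frac{\gamma+1}{\gamma-1}\right).$$

If $\gamma=1$, set $P_\tau(\lambda)=\lambda/\lambda_1^H$. UPP-SC-OPT is UPP-SC with $G^k=\mu I$ and $L=P_\tau(H)/\|P_\tau(H)\|$. Each iteration needs one new product with $L$, hence $\tau$ communication rounds.

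## IV. Existing Parameter Selections as Specializations

The next proposition shows that our hypotheses lose no generality relative to [1]. It serves only for this comparison.

**Proposition 1.**

- (a) The parameters of [1, Theorems 1 and 2] satisfy Assumption 3.
- (b) The parameters of [1, Theorems 3–5] satisfy Assumption 4 and $\Lambda\ge18\beta$, where $\beta$ and $\underline\beta$ are the quantities $\lambda_1^{\mathbf B}$ and $\lambda_N^{\mathbf B}$ of [1].

*Proof.* Given in Appendix A.

**Remark 1.** A block-diagonal $G^k$ cannot satisfy $\Lambda\ge18\beta$ with $B^k\succ0$. Indeed, if $A=B^k+\rho L$ is block diagonal, then

$$(N-1)d\Lambda\le\operatorname{tr}A=N\operatorname{tr}(JA)=N\operatorname{tr}(JB^k)\le Nd\beta,$$

so $\Lambda\le2\beta$. The selections in [1, Theorems 3–5] therefore exclude $G^k=\mu I$. We do not exploit this. Theorem 3 below covers those selections for general $G^k$, and Theorem 4 gives feasible parameters for $G^k=\mu I$.

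## V. Convergence Analysis

### A. Convergence of UPP-MC

Fix an orthonormal basis $\{v_j\}$ of $\mathcal S^\perp$ consisting of eigenvectors of $H$. Let $\lambda_j^k\in[\sigma_k,\zeta_k]$ be the eigenvalue of $G^k$ on $v_j$. We describe mode $j$ by two coordinates and their weighted $\ell_1$ norm:

$$u_j^k=\langle v_j,x^k\rangle,\qquad w_j^k=\langle v_j,\theta q^k+h^k+\alpha x^k\rangle,\qquad r_j^k=|w_j^k|+\tfrac\alpha3|u_j^k|.$$

The objective acts on this mode only through

$$e_j^k=\langle v_j,g^k-h^k\rangle,\qquad y_j^k=\langle v_j,h^{k+1}-h^k\rangle.$$

We drop the indices $j,k$ and mark iteration $k+1$ by a plus sign.

**Lemma 1.** Under Assumption 3, every mode satisfies, at every iteration,

$$|u^+|\le(1-\omega\lambda)|u|+\lambda(r+|e|),\tag{6}$$

$$r^+\le\left(1-\tfrac23\alpha\lambda\right)r+\tfrac53\alpha\lambda|e|+|y|.\tag{7}$$

*Proof.* Given in Appendix B.1.

Squaring these inequalities and adding (2) gives a one-step decrease. Define

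$$E^k=\frac\alpha4\|Kx^k\|^2+\frac1{2\omega}\sum_j(r_j^k)^2,\qquad V^k=F^k+E^k\ge0.$$

**Proposition 2.** Under Assumptions 1–3, UPP-MC satisfies

$$V^{k+1}\le V^k-\frac{\sigma}2\|Jh^k\|^2-\frac{\alpha\sigma}{24}E^k.\tag{8}$$

*Proof.* Given in Appendix B.2.

**Theorem 1.** Under Assumptions 1–3, UPP-MC satisfies, for every $T\ge1$,

$$\frac1T\sum_{k=0}^{T-1}\left(\|Kx^k\|^2+\|Jg^k\|^2\right)\le\frac{C_1}T,\qquad C_1=\frac{V^0}\sigma\max\left\{4,\frac{96(1+2M^2)}{\alpha^2}\right\}.$$

**Theorem 2.** Assume in addition the P-Ł condition: $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for some $\nu>0$ and all $x$. Then $\delta=\sigma\min\{\nu/N,\alpha/24\}$ lies in $(0,1)$, and for every $k\ge0$,

$$\|Kx^k\|^2+f(\bar x^k)-f^*\le\max\{1,4/\alpha\}\,V^0(1-\delta)^k.$$

*Proof of Theorems 1 and 2.* Given in Appendix B.3.

By Proposition 1(a), these statements contain [1, Theorems 1 and 2].

### B. Convergence of UPP-SC

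The error measure of [1] and our initial gap are

$$W^k=\frac1N\Big\|\sum_i\nabla f_i(x_i^k)\Big\|^2+\rho\|x^k\|_L^2,\qquad C_0=f(0)-f^*+\frac{\|g^0\|^2}{4M}.$$

The first term of $W^k$ equals $\|Jg^k\|^2$.

**Theorem 3.** Under Assumptions 1, 2 and 4, UPP-SC satisfies

$$\sum_{k=0}^\infty W^k\le\left(2\beta+2+\frac{14\beta}\Lambda\right)C_0.\tag{9}$$

Moreover, $C_0\le\tilde f(x^1)-f^*+\frac7{8M}\|g^0\|^2$.

*Proof.* Given in Appendix C.

Under the selections of [1], Proposition 1(b) and (9) bound the smallest of any $T$ errors by $(2\beta+3)C_0/T$. The bounds in [1, Theorems 3 and 4] are at least

$$\frac{4\beta+8}{T}\left(\tilde f(x^1)-f^*+\frac7{8M}\|g^0\|^2\right).$$

Both theorems therefore follow with their stated constants.

### C. Communication complexity

Write $\kappa_L=\lambda_1^L/\lambda_{N-1}^L$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Run UPP-SC with $\|L\|=1$, $\rho=128M\kappa_L$ and $G^k=I/(2\rho)$. Then

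$$\sum_{k=0}^\infty W^k\le(512M+30)\kappa_LC_0.$$

For UPP-SC-OPT we have $\kappa_L\le2$. It thus produces an iterate with $W^k\le\epsilon$ within

$$\lceil\sqrt\gamma\rceil\,\big\lceil(1024M+60)C_0/\epsilon\big\rceil$$

communication rounds.

*Proof.* Given in Appendix D.

This is the bound $\mathcal O(M\sqrt\gamma/\epsilon)$ of [1, Theorem 5], which has the order of the lower bound of Sun and Hong [9]. As in [1], the $\mathcal O$ notation suppresses the initial gap and the absolute constant added to $M$.

## VI. Conclusion

The convergence theorems of UPP follow from descent at the average iterate and a short estimate of the disagreement. For UPP-MC, that estimate is a contraction in a fixed planar norm. For UPP-SC, it comes from subtracting consecutive optimality conditions. The resulting parameter conditions include the original ones and admit the scalar step size used by UPP-SC-OPT.

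## VII. Appendix

### A. Proof of Proposition 1

**(a)** The parameters are displayed in [1, Appendix A]. Write $\varepsilon=\bar\varepsilon$ and $\ell=\rho\lambda_1^{D^k}$. Let $\hat\sigma=\kappa_{\mathbf G}^k\sigma_k\ge\sigma_k$ be the largest eigenvalue of $G^k$ on $\mathcal S^\perp$. After positive terms are dropped, the conditions there give

$$0<\underline\varepsilon<\varepsilon<1,\qquad \underline\varepsilon D^kG^k\preceq\tilde D^k\preceq\varepsilon D^kG^k,\qquad\theta\varepsilon^2\ge2,$$

$$\rho\lambda_{N-1}^{D^k}\ge\frac{(\theta+2)^2}{4(1-\varepsilon)},\qquad \hat\sigma\le\min\left\{\frac{1-\varepsilon}{2\ell},\frac1{14\theta},\frac1{\varepsilon\theta\ell}\right\},$$

$$\frac1{4\zeta_k}\ge\frac M2+\frac{M^2}{\sigma_k}\left(\frac1{\theta^3\varepsilon^2}+\frac1{2\theta^2}\right),\qquad \frac1{\underline\varepsilon}-\frac1\varepsilon\le\frac{\theta\sigma_k}4.$$

In the notation of [1], the first two bounds on $\hat\sigma$ come from $\epsilon_1^k/\epsilon_2^k$ and $\epsilon_3^k/\epsilon_4^k$. The bound on $\zeta_k$ comes from $\epsilon_5^k$.

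Take $\alpha=\theta\varepsilon$ and $\omega=\frac78\varepsilon(\theta+2)^2$. Since $(\theta+2)^2\ge8\theta$, we have $\omega\ge7\alpha$.

- Condition (i) holds because $\varepsilon/\underline\varepsilon\le1+\theta\hat\sigma/4\le\frac{57}{56}<\frac{15}{14}$.
- For (ii), the inequality $4\varepsilon(1-\varepsilon)\le1$ gives $\alpha+\omega\le\varepsilon(\theta+2)^2\le\rho\lambda_{N-1}^{D^k}$. Also, $\ell\hat\sigma\le\frac12\min\{1-\varepsilon,\varepsilon\}\le\frac14$.
- For (iii), take $\sigma=4(1/\underline\varepsilon-1/\varepsilon)/\theta$. The bound on $\zeta_k$ gives $M\zeta_k\le\frac12$. Together with $\theta\varepsilon^2\ge2$, it also gives $M^2\zeta_k\le\theta^3\varepsilon^2\sigma_k/8\le\alpha\omega\sigma_k/7$.

**(b)** Theorems 3 and 4 of [1] both require $\Lambda\ge9\beta/\tilde c$ for a parameter $\tilde c>0$. Their lower bounds on $\underline\beta$ are at least $(\frac12+2\tilde c)M/d_1$ and $(\frac12+2\tilde c)M/d_4$, respectively, where $d_1,d_4\in(0,\frac14)$. In both cases $\underline\beta\ge(2+8\tilde c)M$.

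In Theorem 3 of [1], positivity of $d_1$ forces $\tilde c<1/(4\xi_5)$, where $\xi_5=\frac43\kappa^2+\kappa-\frac12\ge\frac{11}6\kappa$. Hence $\Lambda\ge66\kappa\beta$. We may take $m=\beta-\underline\beta$, and then $M+m\le\beta$.

In Theorem 4 of [1], whose parameters are also those of Theorem 5, $B^k$ is constant and $\tilde c<\frac12$. Hence $m=0$, $\Lambda\ge18\beta$, and $\Lambda\ge9\kappa\underline\beta/\tilde c\ge72\kappa M$. ∎

### B. Proofs for UPP-MC

#### 1) Proof of Lemma 1

Let $a$ be the eigenvalue of $\rho D^kG^k$ on $v_j$, and put $b=\alpha\lambda$ and $s=a-b$. Assumption 3(ii) gives

$$7b\le\omega\lambda\le s\le a\le\tfrac14.\tag{10}$$

By Assumption 3(i), the eigenvalue of $\theta\rho\tilde D^k$ on $v_j$ is $t\alpha a$ for some $t\in[\frac{14}{15},1]$. With $c=1+ta\in[1,\frac54]$, iteration (3) reads

$$\begin{aligned}u^+&=(1-s)u-\lambda(w+e),\\ w^+&=w-\alpha u+c\alpha u^++y\\&=(1-cb)w+\big(ta(1-s)-s\big)\alpha u-cbe+y.\end{aligned}$$

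The first line gives (6). By (10),

$$-\tfrac3{10}s=\tfrac{14}{15}\cdot\tfrac34s-s\le ta(1-s)-s\le b\le\tfrac3{10}s.$$

The triangle inequality now yields

$$r^+\le\left(1-cb+\tfrac b3\right)|w|+\left(1-\tfrac s{10}\right)\tfrac\alpha3|u|+\left(c+\tfrac13\right)b|e|+|y|.$$

Since $c\ge1$ and $s\ge7b$, the first two parentheses are at most $1-\frac23b$. The third is at most $\frac53$. This proves (7). ∎

#### 2) Proof of Proposition 2

Convexity gives $((1-p)A+B)^2\le(1-p)A^2+B^2/p$ for real $A,B$ and $0<p\le1$. Apply this to (6) with $p=\omega\lambda$, and to (7) with $p=\frac23\alpha\lambda$:

$$\omega\big((u^+)^2-u^2\big)\le\lambda\big(-\omega^2u^2+(r+|e|)^2\big)\le\lambda\left(-\omega^2u^2+\tfrac54r^2+5e^2\right),$$

$$\tfrac2\alpha\big((r^+)^2-r^2\big)\le\lambda\left(-\tfrac43r^2+\tfrac{50}3e^2\right)+\frac{6y^2}{\alpha^2\lambda}.$$

The second line also uses $(A+B)^2\le2A^2+2B^2$. Adding the two lines and summing over the modes, we get

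$$\frac{4\omega}\alpha(E^{k+1}-E^k)\le-\sigma_k\Big(\omega^2\|Kx^k\|^2+\frac1{12}\sum_jr^2\Big)+22\sum_j\lambda e^2+\frac6{\alpha^2}\sum_j\frac{y^2}\lambda.$$

Smoothness, (4) and Assumption 3(iii) bound the last two sums:

$$\sum_j\lambda e^2\le\zeta_kM^2\|Kx^k\|^2\le\frac{\sigma_k\omega^2}{49}\|Kx^k\|^2,$$

$$\sum_j\frac{y^2}\lambda\le\frac{M^2\zeta_k^2}{\sigma_k}\|Jg^k\|^2\le\frac{\alpha\omega\zeta_k}7\|Jg^k\|^2.$$

As $\frac{22}{49}\le\frac12$ and $\frac67\le1$, it follows that

$$E^{k+1}-E^k\le-\sigma_k\Big(\frac{\alpha\omega}8\|Kx^k\|^2+\frac\alpha{48\omega}\sum_jr^2\Big)+\frac{\zeta_k}4\|Jg^k\|^2.\tag{11}$$

For the average, (2), (4) and Assumption 3(iii) give

$$\begin{aligned}F^{k+1}-F^k&\le-\zeta_k\langle Jh^k,Jg^k\rangle+\frac{\zeta_k}4\|Jg^k\|^2\\&=-\frac{\zeta_k}2\|Jh^k\|^2-\frac{\zeta_k}4\|Jg^k\|^2+\frac{\zeta_k}2\|J(g^k-h^k)\|^2\\&\le-\frac{\zeta_k}2\|Jh^k\|^2-\frac{\zeta_k}4\|Jg^k\|^2+\frac{\alpha\omega\sigma_k}{14}\|Kx^k\|^2.\end{aligned}\tag{12}$$

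Add (11) and (12). The terms in $\|Jg^k\|^2$ cancel. Since $(\frac18-\frac1{14})\alpha\omega\ge\alpha^2/96$ and $\zeta_k\ge\sigma_k\ge\sigma$, we obtain (8). ∎

#### 3) Proof of Theorems 1 and 2

By (2),

$$\|Kx^k\|^2+\|Jg^k\|^2\le2\|Jh^k\|^2+(1+2M^2)\|Kx^k\|^2\le2\|Jh^k\|^2+\frac{4(1+2M^2)}\alpha E^k.$$

Summing (8) and using $V^T\ge0$ proves Theorem 1.

Under the P-Ł condition, $\|Jh^k\|^2=\frac1N\|\nabla f(\bar x^k)\|^2\ge\frac{2\nu}NF^k$. Then (8) gives $V^{k+1}\le(1-\delta)V^k$, and $\delta<1$ by (10). Theorem 2 follows because $\|Kx^k\|^2+F^k\le\max\{1,4/\alpha\}V^k$. ∎

### C. Proof of Theorem 3

Fix $T\ge1$. Put $z_k=\|\Delta^k\|_{B^k}$ and $R=\|g^0\|^2/\underline\beta$, and let

$$S=\sum_{k=0}^{T-1}z_k^2,\qquad X=\sum_{k=0}^T\rho\|x^k\|_L^2,\qquad Y=\sum_{k=0}^{T-1}\rho\|\Delta^k\|_L^2.$$

We will use the spectral bounds

$$\|B^k\Delta^k\|^2\le\beta z_k^2,\qquad\underline\beta\|\Delta^k\|^2\le z_k^2,\qquad\Lambda\|Kx\|^2\le\rho\|x\|_L^2\le\|\rho Lx\|^2/\Lambda.$$

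The first step is $\Delta^0=x^1=-G^0g^0$, so

$$\rho\|x^1\|_L^2+z_0^2=\|g^0\|_{G^0}^2\le R.\tag{13}$$

For $k\ge1$, subtracting consecutive instances of (5) gives

$$\rho Lx^{k+1}=B^{k-1}\Delta^{k-1}-B^k\Delta^k-(g^k-g^{k-1}).\tag{14}$$

**(i) Disagreement.** Taking norms in (14) and using $M\le\underline\beta/2$ gives $\|\rho Lx^{k+1}\|\le\sqrt\beta\,(z_k+\frac32z_{k-1})$. Square and sum. Since $(\frac52)^2<7$, this and (13) yield

$$X\le R+7\beta S/\Lambda.\tag{15}$$

Next take the inner product of (14) with $2\Delta^k$. We have

$$2\langle B^{k-1}\Delta^{k-1},\Delta^k\rangle\le z_{k-1}^2+\|\Delta^k\|^2_{B^{k-1}}\le z_{k-1}^2+z_k^2+m\|\Delta^k\|^2,$$

and therefore

$$\rho\big(\|x^{k+1}\|_L^2-\|x^k\|_L^2+\|\Delta^k\|_L^2\big)\le z_{k-1}^2-z_k^2+\frac{M+m}{\underline\beta}(z_{k-1}^2+z_k^2).$$

Sum over $1\le k<T$. Using (13) for the boundary terms and again for $\rho\|\Delta^0\|_L^2$, we obtain

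$$Y\le2R+2(M+m)S/\underline\beta.\tag{16}$$

**(ii) Descent.** By (5), $Jg^k=-JB^k\Delta^k$. Hence $\langle g^k,J\Delta^k\rangle=-z_k^2+\langle B^k\Delta^k,K\Delta^k\rangle$, and (2) gives

$$F^{k+1}-F^k\le-\tfrac34z_k^2+z_k\Big(\sqrt\beta\,\|K\Delta^k\|+M\underline\beta^{-1/2}\|Kx^k\|\Big).$$

Summing, and using $F^T\ge0$ and the Cauchy-Schwarz inequality, we get

$$\tfrac34S\le F^0+\sqrt S\left(\sqrt{\frac{\beta Y}\Lambda}+\sqrt{\frac{M^2X}{\underline\beta\Lambda}}\right).$$

Let $\Gamma=\|g^0\|^2/M$, so that $R=M\Gamma/\underline\beta$. By (15), (16) and Assumption 4,

$$\frac{\beta Y}\Lambda\le\frac{2\kappa(M+m)}\Lambda(\Gamma+S)\le\frac{\Gamma+S}{32},$$

$$\frac{M^2X}{\underline\beta\Lambda}\le\frac{M}{4\Lambda}\Gamma+\frac{7\kappa M^2}{\Lambda^2}S\le\frac{\Gamma+S}{256}.$$

Since $\frac1{\sqrt{32}}+\frac1{16}<\frac14$ and $\sqrt{S(\Gamma+S)}\le S+\Gamma/2$, we conclude that $\frac34S\le F^0+\frac14S+\frac18\Gamma$. Thus $S\le2C_0$.

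**(iii) Conclusion.** We have $\sum_{k<T}\|Jg^k\|^2\le\beta S\le2\beta C_0$. Also $R\le\Gamma/2\le2C_0$, so (15) gives $X\le(2+14\beta/\Lambda)C_0$. Letting $T\to\infty$ proves (9).

Finally, $\|x^1\|\le\|g^0\|/(2M)$. Smoothness then gives

$$\tilde f(x^1)\ge f(0)-\|g^0\|\|x^1\|-\tfrac M2\|x^1\|^2\ge f(0)-\tfrac58\Gamma,$$

which is the stated bound on $C_0$. ∎

### D. Proof of Theorem 4

Here $B^k=\rho(2I-L)$. Assumption 4 therefore holds with $\underline\beta=\rho$, $\beta=2\rho$, $m=0$ and $\Lambda=128M$. The factor in (9) is

$$512M\kappa_L+2+28\kappa_L\le(512M+30)\kappa_L.$$

It remains to show that $\kappa_L\le2$ for UPP-SC-OPT. This is clear if $\gamma=1$. Otherwise,

$$\mathsf T_\tau\!\left(\frac{\gamma+1}{\gamma-1}\right)=\cosh\!\big(2\tau\operatorname{artanh}\gamma^{-1/2}\big)\ge\cosh2>3.$$

Since $|\mathsf T_\tau|\le1$ on $[-1,1]$, the polynomial $P_\tau$ maps $[\lambda_{N-1}^H,\lambda_1^H]$ into $[\frac23,\frac43]$. Also $P_\tau(0)=0$. Hence $L\succeq0$ has null space $\mathcal S$, and $\kappa_L\le2$. Each iteration takes $\tau$ rounds, which gives the stated count. ∎
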